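\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\wh}{\widehat}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\renewcommand{\algorithmicrequire}{\textbf{input:}}
\renewcommand{\algorithmicensure}{\textbf{output:}}

\title{Best Bin Estimation:\\ A Short Proof with an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a positive sample, an unlabeled sample, and a scoring function, \emph{Best Bin Estimation} (BBE) estimates the share of positives in the unlabeled population. Garg, Wu, Smola, Balakrishnan and Lipton proved an $O(1/\sqrt n)$ error bound for it in three stages: (i) a confidence band for a ratio, derived from the sharp Dvoretzky--Kiefer--Wolfowitz inequality; (ii) a lower bound on the size of the selected bin; and (iii) separate bounds on over- and underestimation. We give a short proof that needs neither the ratio band nor the size of the bin. Its main step is that the average of the estimate and the optimal objective value is the same objective with half the penalty. Its only outside ingredient is Doob's maximal inequality. The resulting theorem is stronger than the original: it holds for all sample sizes, and its constant does not depend on the inflation parameter $\gamma$, which may be zero.
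\end{abstract}

\section{Introduction}

If we use one dataset both to choose a bin and to measure a proportion inside it, why should we trust the measurement? A small bin can look pure by accident, and a search over all bins will find such accidents.

Best Bin Estimation (BBE), due to \citet{garg2021}, faces this question in \emph{Mixture Proportion Estimation} (MPE). For each threshold on a classifier's score, it divides the fraction of unlabeled points above the threshold by the corresponding fraction of positive points. It selects the threshold that minimizes this ratio plus a penalty on small bins, and reports the ratio $\wh\alpha$ \emph{without} the penalty. The main theorem of \cite{garg2021} says that $\wh\alpha$ is within $O(1/\sqrt n)$ of the smallest population ratio $\alpha^*$. The hard direction is the lower bound on $\wh\alpha$, and much of the original proof goes into showing that the selected bin is not too small.

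In this paper, we work instead with the minimum value $m$ of the penalized objective. We show that
\[
\text{(i)}\quad \frac{\wh\alpha+m}{2}\ \ge\ \alpha^*-O(1/\sqrt n)
\qquad\text{and}\qquad
\text{(ii)}\quad m\ \le\ \alpha^*+O(1/\sqrt n)\,.
\]
Since $\wh\alpha\le m$, these bound $\wh\alpha$ from both sides. Statement (i) comes from an inequality that holds at \emph{every} threshold with the same error term, so it does not matter which bin was selected. Each statement follows in one line from a concentration lemma, which we prove in full.

\section{Related Work}

\citet{blanchard2010} estimate a mixture proportion by minimizing a ratio of empirical probabilities corrected by VC bounds, and \citet{scott2015} gives a rate of convergence for this approach. \citet{gao2026} study related minimum-ratio estimators in multiple testing. These estimators keep their correction in the reported value, whereas BBE removes it after selecting the threshold. The closest work to ours is the proof of Theorem~1 in \citet{garg2021}. \citet{garg2022} adapt that argument to open set label shift, and we know of no other proof. From it we retain the use of $q_u\ge\alpha^*q_p$ and the comparison with the objective at the best population threshold.

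The original proof rests on the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{dkw1956} with the sharp constant of \citet{massart1990}. \citet{reeve2024} proves that inequality by applying Doob's inequality to a product martingale and then solving a minimax problem. The martingale in our Lemma~\ref{lem:line} is Reeve's. We also use it with a negative parameter, and we do not need the minimax step. The lemma bounds the probability that an empirical distribution function crosses a line. Exact formulas for such probabilities go back to \citet{dempster1959} and \citet{dwass1959}, and \citet{howard2020} survey the martingale approach to line crossing, so we claim no novelty for the lemma. Spending half of a penalty to absorb noise is also familiar, for example from the analysis of the Lasso \citep{bickel2009}. Our contribution is to use these ideas to prove the BBE guarantee without locating the selected threshold.

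\section{Problem Setup}

Let $P_p$ and $P_n$ be the positive and negative distributions on a space $\mathcal X$, and let $P_u=\alpha P_p+(1-\alpha)P_n$ with $\alpha\in[0,1]$. We observe an i.i.d.\ sample $X_p$ of size $n_p\ge1$ from $P_p$ and an i.i.d.\ sample $X_u$ of size $n_u\ge1$ from $P_u$. A measurable classifier $f:\mathcal X\to[0,1]$ is fixed in advance, and its scores may have atoms. For $c\in[0,1]$, the population and empirical masses of the top bin are
\[
q_j(c)=P_j\big(f(x)\ge c\big)\quad(j=p,n,u),
\qquad
\wh q_j(c)=\frac1{n_j}\sum_{x\in X_j}\ind{f(x)\ge c}\quad(j=p,u).
\]
All of them equal $1$ at $c=0$. A ratio with denominator zero is read as $+\infty$. The target of BBE is
\[
\alpha^*=\inf_{c\in[0,1]}\frac{q_u(c)}{q_p(c)}\,.
\]
Thus $0\le\alpha^*\le1$, and $q_u(c)\ge\alpha^*q_p(c)$ for every $c$.

\section{Mixture Proportion Estimation}\label{sec:mpe}

\begin{algorithm}[t]
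\caption{Best Bin Estimation (BBE), from \cite{garg2021}}
\label{alg:bbe}
\begin{algorithmic}[1]
\REQUIRE Samples $X_p,X_u$, classifier $f$, parameters $\delta$ and $\gamma$.
\STATE Set $\displaystyle\lambda=(1+\gamma)\left(\sqrt{\frac{\log(4/\delta)}{2n_u}}+\sqrt{\frac{\log(4/\delta)}{2n_p}}\right)$.
\STATE Let $\wh c$ be any minimizer over $c\in[0,1]$ of $\big(\wh q_u(c)+\lambda\big)/\wh q_p(c)$.
\ENSURE $\wh\alpha=\wh q_u(\wh c)/\wh q_p(\wh c)$.
\end{algorithmic}
\end{algorithm}

This section states the guarantee and explains the argument. Complete proofs are in Appendix~\ref{app:proofs}. Algorithm~\ref{alg:bbe} is the estimator of \cite{garg2021}, with its penalty collected into one number $\lambda$. The objective takes finitely many values and is finite at $c=0$, so $\wh c$ exists and $\wh q_p(\wh c)>0$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\gamma\in[0,1]$, and let $c^*$ minimize $q_u(c)/q_p(c)$. For all $n_p,n_u\ge1$, with probability at least $1-\delta$,
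\[
|\wh\alpha-\alpha^*|\ \le\ \frac{60\lambda}{q_p(c^*)}\ \le\ \frac{85}{q_p(c^*)}\left(\sqrt{\frac{\log(4/\delta)}{n_u}}+\sqrt{\frac{\log(4/\delta)}{n_p}}\right).
\]
\end{theorem}

This contains Theorem~1 of \cite{garg2021}, which asserts the same bound with an unspecified constant, for $0<\gamma<1$ and $\min(n_p,n_u)\ge2\log(4/\delta)/q_p(c^*)$. Our proof starts from the identity
\begin{equation}\label{eq:mid}
\frac{\wh\alpha+m}{2}=\frac{\wh q_u(\wh c)+\lambda/2}{\wh q_p(\wh c)}\,,
\qquad\text{where}\quad
m=\frac{\wh q_u(\wh c)+\lambda}{\wh q_p(\wh c)}\,.
\end{equation}
To bound this average from below, we need half of the penalty to cover the additive sampling error. A small multiplicative error is harmless, because it changes the ratio by the same factor in every bin. The next lemma splits the sampling error in this way.

\begin{lemma}\label{lem:line}
Let $Z_1,\dots,Z_n$ be i.i.d.\ in $[0,1]$, with $q(c)=\Pr(Z_1\ge c)$ and $\wh q(c)=\frac1n\sum_i\ind{Z_i\ge c}$. For any $s,\eta\in(0,1)$, with probability at least $1-2e^{-ns\eta}$, every $c\in[0,1]$ satisfies
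\[
q(c)+s\ \ge\ (1-\eta)\,\wh q(c)
\qquad\text{and}\qquad
\wh q(c)+s\ \ge\ (1-\eta)\,q(c)\,,
\]
and hence also $|\wh q(c)-q(c)|\le s+\eta$.
\end{lemma}

The guarantee for the true proportion $\alpha$, Corollary~1 of \cite{garg2021}, follows as well, again with no condition on the sample sizes.

\begin{corollary}\label{cor:alpha}
Let $\delta\in(0,1)$ and $\gamma\in[0,1]$, and let $c^*$ minimize $q_n(c)/q_p(c)$. With probability at least $1-\delta$,
\[
\alpha-\frac{60\lambda}{q_p(c^*)}\ \le\ \wh\alpha\ \le\ \alpha+(1-\alpha)\frac{q_n(c^*)}{q_p(c^*)}+\frac{60\lambda}{q_p(c^*)}\,.
\]
\end{corollary}

\paragraph{Comparison with the existing proof}
The argument in \cite{garg2021} first converts the sharp DKW inequality into a confidence band for $\wh q_u/\wh q_p$. It then introduces an auxiliary threshold to prove $\wh q_p(\wh c)\ge\frac{\gamma}{2+\gamma}\wh q_p(c^*)$. To use the band at $\wh c$, it needs a preliminary bound on the ratio there, since the ratio appears in the width of the band. Finally, it uses a sample size condition to pass from $\wh q_p(c^*)$ to $q_p(c^*)$.

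None of these steps appears in our proof. Identity~\eqref{eq:mid} replaces the analysis of $\wh c$. The remaining inequalities are linear in the bin masses, so we never have to bound a random denominator away from zero. The proof is shorter even though it includes its own concentration inequality. It also removes the factor $1/\gamma$ from the constant, as we discuss in Appendix~\ref{app:gamma}.

\section{Conclusion and Future Work}

The guarantee for BBE follows from one maximal inequality and one averaging identity, and it requires neither an inflated penalty nor a minimum sample size. We have not optimized the constant. Like the original theorem, ours concerns a classifier that does not depend on the validation data. Extending it to the alternating procedure (TED)$^n$ of \cite{garg2021}, which reuses those data, is a natural next step.

\appendix

\section{Proofs from Section~\ref{sec:mpe}}\label{app:proofs}

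We use Doob's maximal inequality \citep{doob1953} in its finite form: a nonnegative martingale $M_0,\dots,M_k$ satisfies $\Pr(\max_iM_i>x)\le\mathbb E[M_0]/x$ for every $x>0$.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Fix $t\in\{s,-s\}$. On the interval $I=\{c\in[0,1]:q(c)>\max(0,-t)\}$, which contains $0$, define
\[
M(c)=\prod_{i=1}^n\left(1+t\,\frac{\ind{Z_i\ge c}}{q(c)}\right)=\left(1+\frac{t}{q(c)}\right)^{n\wh q(c)}.
\]
For $c\le c'$ we have $\Pr(Z_i\ge c'\mid Z_i\ge c)=q(c')/q(c)$, so each factor is a positive martingale in $c$. The factors are independent, so $M$ is a positive martingale, and $M(0)=(1+t)^n\le e^{nt}$. By Doob's inequality, $\sup_IM\le e^{n(t+s\eta)}$ with probability at least $1-e^{-ns\eta}$. (Apply it to finite sets increasing to $I\cap\mathbb Q$, and use the left-continuity of $M$.) Taking logarithms and using $\log(1+x)\ge x/(1+x)$ for $x>-1$, we obtain
\[
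\frac{t\,\wh q(c)}{q(c)+t}\ \le\ t+s\eta\qquad\text{for all }c\in I.
\]

For $t=s$, this reads $\wh q\le(1+\eta)(q+s)$, which gives the first inequality on $I$. Outside $I$ we have $q=0$. Almost surely no $Z_i$ falls in that interval, so $\wh q=0$ throughout it.

For $t=-s$, it reads $\wh q\ge(1-\eta)(q-s)$, which gives the second inequality on $I$. Outside $I$ we have $q\le s$, and the inequality is trivial.

A union bound gives both inequalities at once. The last claim follows because $q,\wh q\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Comparing $\wh c$ with $c=0$ gives $\wh\alpha+\lambda\le m\le1+\lambda$. Hence $\wh\alpha,\alpha^*\in[0,1]$, and the bound $60\lambda/q_p(c^*)$ is trivial unless $\lambda<1/8$. Assume so; then $m\le2$.

Apply Lemma~\ref{lem:line} to the scores of each sample, with $s=\lambda/4$ and $\eta=8\lambda$. Since $n_js\eta=2n_j\lambda^2\ge\log(4/\delta)$ for $j=p,u$, its conclusions hold for both samples with probability at least $1-\delta$. We work on this event.

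\textbf{Part 1:} At every threshold, $q_u\ge\alpha^*q_p$ and $\alpha^*\le1$ give
\[
\wh q_u+2s\ \ge\ (1-\eta)q_u+s\ \ge\ (1-\eta)\alpha^*(q_p+s)\ \ge\ (1-\eta)^2\alpha^*\wh q_p\ \ge\ (\alpha^*-2\eta)\,\wh q_p\,.
\]
By \eqref{eq:mid}, at $\wh c$ this says $(\wh\alpha+m)/2\ge\alpha^*-16\lambda$. Together with $\wh\alpha\le m$, it yields
\begin{equation}\label{eq:value}
|\wh\alpha-\alpha^*|\ \le\ m-\alpha^*+32\lambda\,.
\end{equation}

\textbf{Part 2:} Since $|\wh q_j-q_j|\le s+\eta\le9\lambda$, and $m\le 2$ is the minimum of the objective,
\[
m\,q_p(c^*)\ \le\ m\,\wh q_p(c^*)+18\lambda\ \le\ \wh q_u(c^*)+19\lambda\ \le\ q_u(c^*)+28\lambda\,.
\]
Thus $m-\alpha^*\le28\lambda/q_p(c^*)$, and \eqref{eq:value} gives $|\wh\alpha-\alpha^*|\le60\lambda/q_p(c^*)$. The second inequality of the theorem holds because $60(1+\gamma)/\sqrt2\le85$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
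Wherever $q_p>0$, we have $q_u/q_p=\alpha+(1-\alpha)q_n/q_p$. So $c^*$ also minimizes $q_u/q_p$, and $\alpha^*=\alpha+(1-\alpha)q_n(c^*)/q_p(c^*)\ge\alpha$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Note on the role of $\gamma$}\label{app:gamma}

This note is not needed for the results above. \citet{garg2021} introduce $\gamma>0$ to keep the selected bin large, and their proof gives the constant $(2\gamma+4)(5+2\gamma)/(\sqrt2\,\gamma)$. At their experimental value $\gamma=0.01$ this exceeds $1400$, while our $60(1+\gamma)/\sqrt2$ is below $43$. They also report that setting $\gamma=0$ made no significant difference in practice. Theorem~\ref{thm:main} supplies a guarantee for that case.

A reader who prefers to quote the sharp DKW inequality, as in \cite{garg2021}, can skip Lemma~\ref{lem:line} and still recover the original theorem from our two parts. The inequality states that $\Pr(\sup_c|\wh q(c)-q(c)|>x)\le2e^{-2nx^2}$ for all $x>0$ \citep{massart1990}. Put $\epsilon_j=\sqrt{\log(4/\delta)/(2n_j)}$, so that $\lambda=(1+\gamma)(\epsilon_u+\epsilon_p)$, and let $0<\gamma\le1$. As before, we may assume $\lambda\le1$, so that $m\le2$. With probability at least $1-\delta$, every threshold satisfies $|\wh q_j-q_j|\le\epsilon_j$ for $j=p,u$, and therefore
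\[
\wh q_u+\frac{\lambda}{1+\gamma}\ \ge\ q_u+\epsilon_p\ \ge\ \alpha^*\wh q_p
\qquad\text{and}\qquad
m\,q_p\ \le\ \wh q_u+\lambda+2\epsilon_p\ \le\ q_u+3\lambda\,.
\]
At $\wh c$, the first chain says $(\gamma\wh\alpha+m)/(1+\gamma)\ge\alpha^*$. Combining this with $\wh\alpha\le m$ and the second chain at $c^*$ gives
\[
\gamma\,|\wh\alpha-\alpha^*|\ \le\ m-\alpha^*\ \le\ \frac{3\lambda}{q_p(c^*)}\,.
\]
This shows where the factor $1/\gamma$ comes from. A purely additive band uses up almost all of the penalty and leaves $\wh\alpha$ a weight of only $\gamma/(1+\gamma)$ in the average. Lemma~\ref{lem:line} leaves it a weight of $1/2$.

\end{document}
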